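\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}

\newcommand{\defeq}{\coloneqq}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{The Trade-off Between Value and Subgradient Queries\\
in Convex Finite-Max Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider minimizing the maximum of $N$ convex functions from exact component
values and stochastic component subgradients, with the two kinds of query
counted separately. Known dimension-free methods that use
$\widetilde O(\varepsilon^{-2})$ subgradients also use at least of order
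$\varepsilon^{-2}$ values. We show that $O(N^{3/2})$ values suffice at every
accuracy, and we determine the trade-off between the two counts up to
logarithmic factors. With a budget of $V$ values, where
$N\le V\lesssim N\varepsilon^{-2/3}$, the optimal number of subgradients is
$\widetilde\Theta((1+N^3/V^2)\varepsilon^{-2})$. Beyond this range it is
$\widetilde\Theta(\varepsilon^{-2})$. The algorithm predicts component values
from affine models, and it steers the iterates so that each model has to be
estimated only logarithmically many times. For nonsmooth empirical group
distributionally robust optimization with $n$ examples in $N$ groups, it uses
$\widetilde O(n+n^{2/3}N^{1/3}\varepsilon^{-2/3}+\varepsilon^{-2})$ loss
evaluations, improving on $\widetilde O(n\varepsilon^{-2/3}+\varepsilon^{-2})$.
\end{abstract}

\section{Introduction}

Let $f_1,\ldots,f_N$ be convex, and consider minimizing
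$F(x)=\max_{j}f_j(x)$ over a compact convex set $\X$. A first-order method needs
two kinds of information. Component values tell it which components matter, and
component subgradients tell it where to move. Their prices can be very
different. When $f_j$ is the average loss on a group of examples, an exact value
requires reading the whole group, while a stochastic subgradient requires one
example.

\citet{GPB} count the two kinds of query separately. Their sampled-max method
keeps the subgradient count at $O(\varepsilon^{-2})$ and uses
$\widetilde O((N/k)\varepsilon^{-2})$ values when $k$ components are nearly
active. They also show that $\Omega(N/k)$ values are needed even if subgradients
are free. With free subgradients, however, $N$ values always suffice: evaluate
each component once and recover all later values by integration. Thus one query
type can substitute for the other, and we ask at what rate.
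\begin{quote}
How many stochastic subgradients are needed when only $V$ values are allowed?
In particular, must the number of values grow with the accuracy if the
subgradient count is to stay near $\varepsilon^{-2}$?
\end{quote}

The answer to the second question is no, and this requires no near-activity
assumption. About $\sqrt N$ full scans suffice however small $\varepsilon$ is,
and at high accuracy about that many are necessary. Below this number, halving
the scans multiplies the required subgradients by about four.

Our contributions are as follows.
\begin{itemize}
\item We give an algorithm that uses at most $V$ values and
$\widetilde O((1+N^3/V^2)\varepsilon^{-2})$ subgradients, for any budget
$N\le V\le N/\varepsilon$.
\item We prove a matching lower bound for all randomized algorithms when
$V\lesssim N\varepsilon^{-2/3}$. It follows that the optimal value count among
methods with $\widetilde O(\varepsilon^{-2})$ subgradients is
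$\widetilde\Theta(N\min\{\sqrt N,\varepsilon^{-2/3}\})$.
\item We apply the algorithm to empirical group distributionally robust
optimization (DRO). The $\varepsilon^{-2/3}$ term in the bound of \citet{CH}
decreases by the cube root of the average group size.
\end{itemize}

\paragraph{Notation.}
The norm $\|\cdot\|$ is Euclidean, $\Pi_\X$ is the projection onto $\X$, and
$\clip(y,b)$ is the point of $[-b,b]$ nearest to $y$. The unit mass at $x$ is
$\delta_x$, and $|\nu|$ is the total mass of a measure $\nu$. A \emph{scan} at
$x$ evaluates all components at $x$. The symbols $\widetilde O$,
$\widetilde\Omega$ and $\widetilde\Theta$ hide powers of $\log(N\kappa)$, where
$\kappa$ is the inverse relative accuracy defined in Section~\ref{sec:method}.

\paragraph{Organization.}
Section~\ref{sec:related} compares the results with earlier work.
Section~\ref{sec:method} gives the algorithm and the upper and lower bounds,
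Section~\ref{sec:dro} treats group DRO, and Section~\ref{sec:conclusion}
discusses what remains open. The main proofs are in the appendix.

\section{Related Work}
\label{sec:related}

The subgradient method scans once per iteration. Ball-oracle acceleration
reduces the number of scans to $\widetilde O(\varepsilon^{-2/3})$ \citep{CJJS}.
\citet[Theorem~4]{ACJJS} refine it to
$\widetilde O(N\varepsilon^{-2/3}+\varepsilon^{-2})$ values and
$\widetilde O(\varepsilon^{-2})$ subgradients. This is optimal up to logarithms
for the \emph{sum} of the two counts, by the lower bound of \citet{CJJS}. Their
rejection sampler spends at least one value on each subgradient, as does the
sampled-max method. At the other extreme, stochastic saddle-point methods need
only noisy values, and they take $\widetilde O(N\varepsilon^{-2})$ samples for
bounded losses \citep{NJLS,SGGJ}. Separate oracle counts are also the subject of
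gradient sliding \citep{Lan}, where the two oracles belong to different summands
of the objective. We know of no earlier trade-off between the value and
subgradient oracles of the same components. Table~\ref{tab:related} collects the
closest bounds.

\begin{table}[ht]
\centering\small
\caption{Query bounds for nonsmooth finite-max optimization, with unit diameter
and moment bound. Constants and logarithmic factors are omitted.}
\label{tab:related}
\begin{tabular}{lcc}
\toprule
Result & Values & Subgradients\\
\midrule
Full-scan subgradient method & $N\varepsilon^{-2}$ & $\varepsilon^{-2}$\\
\citet{GPB}, $k$ near-active components & $(N/k)\varepsilon^{-2}$ & $\varepsilon^{-2}$\\
\citet{ACJJS} & $N\varepsilon^{-2/3}+\varepsilon^{-2}$ & $\varepsilon^{-2}$\\
Corollary~\ref{cor:frontier} & $N\min\{\sqrt N,\varepsilon^{-2/3}\}$ & $\varepsilon^{-2}$\\
Theorem~\ref{thm:upper} & $V\in[N,N/\varepsilon]$ & $(1+N^3/V^2)\varepsilon^{-2}$\\
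\midrule
Lower bound of \citet{CJJS} & \multicolumn{2}{c}{$N\varepsilon^{-2/3}+\varepsilon^{-2}$ in total}\\
Lower bound of \citet{GPB} & $N/k$ & unrestricted\\
Lower bound of Theorem~\ref{thm:lower} & $V\lesssim N\varepsilon^{-2/3}$ & $(1+N^3/V^2)\varepsilon^{-2}$\\
\bottomrule
\end{tabular}
\end{table}

Several ingredients of our algorithm are known. Its outer loop is multiplicative
weights \citep{AHK}, with a second set of weights that limits the width, in the
spirit of \citet{CKMST}. The second set follows the Shiryaev--Roberts recursion
\citep{Roberts}. The primal update is elastic averaging \citep{ZCL}. Storing a
combination of past linearizations, and withdrawing part of it when a new one
arrives, is related to accuracy certificates \citep{NOR} and dual coordinate
ascent \citep{SZ}. The new step is to use such withdrawals to keep a few affine
models accurate for the entire run, so that they can replace value queries. Our
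lower bound combines a chain in the style of \citet{CJJS} with randomly erased
gradients, a device used by \citet{ACDFSW}.

\section{The Ledger Method and Its Guarantees}
\label{sec:method}

Let $\X\subset\mathbb R^d$ be nonempty, compact and convex, with diameter at most
$D$. Let $f_1,\ldots,f_N:\mathbb R^d\to\mathbb R$ be convex, and put
$F^\star=\min_\X F$. A value query $(x,j)$ returns $f_j(x)$. A subgradient query
returns $g_j(x;\zeta)$, where $\zeta$ is drawn independently at each call and
\[
s_j(x)\defeq\E\,g_j(x;\zeta)\in\partial f_j(x),
\qquad \E\|g_j(x;\zeta)\|^2\le G^2 .
\]
This is the model of \citet{GPB}, except that their formulation also lets the law
of the noise depend on the history. Throughout, $N\ge4$ and
$\kappa\defeq GD/\varepsilon\ge4$.

A pair $(V,S)$ is \emph{achievable} if some randomized algorithm, on every
instance in every dimension, makes at most $V$ value queries and $S$ subgradient
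queries and returns $\widehat x\in\X$ with $F(\widehat x)\le F^\star+\varepsilon$
with probability at least $2/3$. Let $S^\star(V)$ be the least $S$ for which
$(V,S)$ is achievable.

\subsection{A Level Test}

Rescale so that $G=D=1$. Each $f_j$ is then $1$-Lipschitz on $\X$. Scan at a
point $x_1\in\X$ and discard the components with $f_j(x_1)<F(x_1)-2$, which never
attain the maximum. For a trial level $c\in[F(x_1)-1,F(x_1)]$, replace each $f_j$
by $f_j-c$. Now $|f_j|\le3$ on $\X$. Call the level \emph{feasible} if some
$x^\star\in\X$ satisfies $f_j(x^\star)\le0$ for all $j$. Given $\xi\in(0,1]$ and
an integer $1\le P\le1/\xi$, the test seeks a point with $\max_jf_j\le\xi$ in $P$
rounds of two scans each.

For a large absolute constant $C_0$, set
\begin{equation}
\begin{gathered}
L=C_0\log\frac{2N}{\xi},\qquad w_0=e^{-L},\qquad
\rho=\frac{P\xi}{200L},\qquad
m=\left\lceil\frac{C_0PL^2}{\rho^2}\right\rceil,\\
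M=2Pm,\qquad B=\frac{m\rho}{L},\qquad \sigma^2=\frac{\rho\sqrt M}{100m}.
\end{gathered}
\label{eq:parameters}
\end{equation}
Here $M$ is the number of steps and $\rho$ is the scale of violation tolerated in
one round. The test has three parts.

\paragraph{Models.}
Let $T_{j,x}(y)=f_j(x)+\langle s_j(x),y-x\rangle$ be the tangent to $f_j$ at $x$.
Component $j$ has a finitely supported measure $\nu_j$ on $\X$, called its
\emph{ledger}, and a probability measure $\pi_j$, which is a normalized earlier
copy of the ledger. Its model is the affine minorant
\[
\ell_j=\int T_{j,x}\,d\pi_j(x)\le f_j .
\]
The algorithm knows $\pi_j$ but not $\ell_j$. Whenever $\pi_j$ changes, it spends
$O(L/\sigma^2)$ subgradient queries on a vector $\widehat s_j$ that satisfies
$\|\widehat s_j-\nabla\ell_j\|\le\sigma$ with probability at least $1-w_0$
(Appendix~\ref{app:estimates}).

\paragraph{Steps.}
For $\alpha,\beta,q\in\mathbb R_+^N$, the operation
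$\textsc{Step}(\alpha,\beta,q)$ at the current point $x_t$ uses the affine
function
\begin{equation}
\lambda_t=\sum_j\bigl[(\alpha_j+q_j)T_{j,x_t}-\beta_j\ell_j\bigr].
\label{eq:lambda}
\end{equation}
This is a signed combination of tangents, and the absolute values of its
coefficients will always sum to at most $5$. Select each tangent with probability
equal to one fifth of its absolute coefficient, query a subgradient for it, and
multiply the reply by $\pm5$ according to the sign. With the remaining
probability take zero. The result $h_t$ has mean $\nabla\lambda_t$ and second
moment at most $25$. Starting from $z_1=x_1$, update
\begin{equation}
x_t^+=\Pi_\X\Bigl(x_t-\frac{h_t}{\sqrt M}\Bigr),\qquad
x_{t+1}=x_t^++\frac{z_t-x_t^+}{m},\qquad
z_{t+1}=z_t+\frac{x_t^+-z_t}{m}.
\label{eq:step}
\end{equation}
Finally, set $\nu_j\leftarrow\nu_j+\alpha_j\delta_{x_t}-\beta_j\pi_j$ for every
$j$.

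\paragraph{Monitors.}
Given a scanned point $a$, put $\Lambda_t=2\|x_t-a\|^2/(B\rho)$. For each $j$,
draw $K\sim\operatorname{Poisson}(\Lambda_t)$ and independent uniform
$U_1,\ldots,U_K\in[0,1]$, and compute
\begin{equation}
\widetilde Z_{j,t}=f_j(a)+\frac1{\Lambda_t}\sum_{i=1}^K
\bigl\langle g_j(a+U_i(x_t-a);\zeta_i),\,x_t-a\bigr\rangle,
\qquad Z_{j,t}=\clip(\widetilde Z_{j,t},B).
\label{eq:monitor}
\end{equation}
If $x_t=a$, take $\widetilde Z_{j,t}=f_j(a)$.

\begin{center}
\fbox{\begin{minipage}{0.95\linewidth}
\textbf{Algorithm 1: Ledger level test}\\
Initialize $\omega_j=q_j=w_0$ and $\nu_j=3mw_0\delta_{x_1}$ for all $j$.
For rounds $b=1,\ldots,P$:
\begin{enumerate}
\item \emph{Refresh.} Let $\Omega_j$ be the sum of the values of $\omega_j$ in
rounds $1,\ldots,b$. If $b=1$, or if $\Omega_j$ exceeds $1.05$ times its value at
the last refresh of $j$, set $\pi_j=\nu_j/|\nu_j|$ and compute $\widehat s_j$.
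\item \emph{Anchor phase.} Perform $\textsc{Step}(\omega,\omega,0)$ $m$ times.
Scan at the average $a$ of the points $x_t$ of this phase.
\item \emph{Main phase.} Declare all components live, and repeat $m$ times:
\begin{enumerate}
\item Put
$u_j=\clip\bigl([f_j(a)+\langle\widehat s_j,x_t-a\rangle]/\rho,\,1/2\bigr)$.
Perform $\textsc{Step}(\alpha,\beta,q)$, with
$(\alpha_j,\beta_j)=((2+u_j)\omega_j,\omega_j)$ for live $j$ and $(0,0)$
otherwise.
\item For every $j$, compute $Z_{j,t}$ and set
$q_j\leftarrow w_0+q_j\exp((Z_{j,t}-2\rho)/B)$. If the sum of the $Z_{j,s}$ in
this phase is at most $-17m\rho$, suspend $j$ for the rest of the phase.
\end{enumerate}
\item \emph{Reweight.} Scan at the average $v_b$ of the main-phase points, and set
$\omega_j\leftarrow\omega_j\exp\bigl(\max\{f_j(v_b),-20\rho\}/(200\rho)\bigr)$.
\end{enumerate}
Return $\bar v=P^{-1}\sum_bv_b$. Abort as soon as $\|q\|_1>1$, $\|\omega\|_1>1$, a
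ledger has a negative atom, or the monitors request more than
$6\cdot10^4NL/\rho^2$ queries in total.
\end{minipage}}
\end{center}

The weights $\omega$ enforce accuracy $\xi$ over the whole run. The weights $q$
only prevent violations larger than $O(\rho)$ within a round, and noisy values
are good enough for that. The corrections $u_j$ pay for the second-order error
caused by updating $\omega$ so rarely. They need better predictions, which come
from the models.

Estimating all slopes costs $\widetilde O(N/\rho^2)$ queries, which is the
entire budget for this task, so we cannot afford it in every round. Instead, the
steps also penalize the model errors $f_j-\ell_j$. These errors are nonnegative,
so penalizing them requires no value query. They need not vanish at $x^\star$,
but the ledger shows that the penalty does not harm the comparison with
$x^\star$.

\begin{lemma}
\label{lem:ledger}
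Each model is refreshed $O(L)$ times. If the level is feasible and all ledgers
are nonnegative after step $t$, then
$\sum_{s\le t}\lambda_s(x^\star)\le12Nmw_0$.
\end{lemma}

\begin{proposition}
\label{prop:test}
Algorithm 1 makes at most $2P$ scans and $O(L^5\xi^{-2}(1+N/P^2))$ subgradient
queries. Any point it returns satisfies $\max_jf_j(\bar v)\le\xi$. If the level
is feasible, it returns a point with probability at least $1/2$.
\end{proposition}

Both statements are proved in Appendix~\ref{app:test}.

\subsection{Query Complexity}

Bisection over the level gives the main upper bound.

\begin{theorem}
\label{thm:upper}
For every $V\in[N,N\kappa]$,
\[
S^\star(V)=\widetilde O\Bigl(\kappa^2\Bigl(1+\frac{N^3}{V^2}\Bigr)\Bigr).
\]
The algorithm uses values only through at most $V/N$ scans.
\end{theorem}

For very large $N$, a different method takes over near $V=N\kappa^{2/3}$. Up to
logarithms, the next bound is due to \citet{ACJJS}, who state it for exact
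component subgradients. We give a short proof for the stochastic oracle.

\begin{proposition}
\label{prop:many}
There is an achievable pair with $V=O(N(\kappa\log N)^{2/3}+\kappa^2)$ and
$S=O(\kappa^2)$.
\end{proposition}

The proofs are in Appendix~\ref{app:complexity}. The following theorem shows that
the two bounds together are optimal.

\begin{theorem}
\label{thm:lower}
There is an absolute constant $c_0>0$ such that every achievable pair satisfies
$V\ge N/8$ and $S\ge c_0\kappa^2$. If $V\le N\kappa^{2/3}/160$, then also
\[
V^2S\ge c_0N^3\kappa^2 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. It hides a chain of about $V/N$
constraints among the components. Each link takes either $\Omega(N)$ values or
many subgradients to find, because its slope is small relative to the noise.

\begin{corollary}
\label{cor:frontier}
For an absolute constant $C$,
\[
S^\star(V)=
\begin{cases}
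\infty, & V<N/8,\\
\widetilde\Theta\bigl(\kappa^2(1+N^3/V^2)\bigr), & N\le V\le N\kappa^{2/3}/160,\\
\widetilde\Theta(\kappa^2), & V\ge CN(\kappa\log N)^{2/3}.
\end{cases}
\]
With $\widetilde O(\kappa^2)$ subgradient queries,
$\widetilde\Theta(N\min\{\sqrt N,\kappa^{2/3}\})$ value queries are necessary and
sufficient, and $O(N^{3/2})$ always suffice.
\end{corollary}

When $N\gg\kappa^{4/3}$, the curve has a sharp drop. Increasing $V$ by a
logarithmic factor near $N\kappa^{2/3}$ lowers $S^\star$ from about
$N\kappa^{2/3}$ to about $\kappa^2$.

The results also apply to the near-active class of \citet{GPB}. The count
$N^{3/2}$ is smaller than their $(N/k)\kappa^2$ once $\kappa^2\gg k\sqrt N$.
Conversely, repeating each component $k$ times makes their average-top-$k$ gap
vanish everywhere. Theorem~\ref{thm:lower} therefore holds in their class with
$N/k$ in place of $N$, whenever $N/k$ is an integer that is at least $4$.

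\section{Empirical Group DRO}
\label{sec:dro}

Suppose that $n$ convex $G$-Lipschitz losses are partitioned into $N$ nonempty
groups, and that $f_j$ is the average loss in group $j$. We charge one unit for
the value or a subgradient of one loss.

\begin{corollary}
\label{cor:dro}
An $\varepsilon$-minimizer of $\max_jf_j$ can be found with probability at least
$2/3$ at cost
\[
\widetilde O\bigl(n+n^{2/3}N^{1/3}\kappa^{2/3}+\kappa^2\bigr).
\]
\end{corollary}

\begin{proof}
A scan costs $n$, and a stochastic subgradient of $f_j$ costs one.
Theorem~\ref{thm:upper} with $V=NK$ gives total cost
$nK+\widetilde O(\kappa^2(1+N/K^2))$. Choose
$K=\lceil(N\kappa^2/n)^{1/3}\rceil$, which is at most
$\lceil\kappa^{2/3}\rceil\le\kappa$.
\end{proof}

The best earlier bounds that we know for nonsmooth losses are
$\widetilde O(n\kappa^{2/3}+\kappa^2)$ \citep{CH} and $\widetilde O(N\kappa^2)$
\citep{NJLS,SGGJ}. For example, when $N=\kappa^{2/3}$ and $n=\kappa^2$, both are
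$\widetilde O(\kappa^{8/3})$, while Corollary~\ref{cor:dro} gives
$\widetilde O(\kappa^{20/9})$.

\section{Conclusion}
\label{sec:conclusion}

Up to logarithms, values and stochastic subgradients can be exchanged along the
curve $V^2S=N^3\kappa^2$. The curve starts at one scan and ends at
$\min\{\sqrt N,\kappa^{2/3}\}$ scans, after which $\kappa^2$ subgradients suffice.

These are statements about queries only. The constants are large, and the method
stores past iterates and updates $N$ predictions at every step. We have not
tested it numerically. The lower bound uses noise that has a bounded second
moment but is not bounded by $G$ almost surely. We have not determined the
trade-off for exact or bounded subgradients, nor its sharp dependence on the
number $k$ of near-active components.

\appendix

\section{Primal Steps and Estimators}
\label{app:estimates}

In all appendices $G=D=1$, so $\kappa=1/\varepsilon$. We write $\E_t$ for
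expectation conditional on everything before step $t$.

The definition of $m$ gives $m\rho^2\ge C_0PL^2$, and hence $M\le2B^2/C_0$. It
also gives $M\le C'C_0L^4\xi^{-2}$ for an absolute constant $C'$. Thus, once
$C_0$ is fixed and large enough,
\begin{equation}
\begin{gathered}
\rho\le1,\qquad m\ge4,\qquad 6\le B\le m\rho\le M,\qquad B\rho\ge18,\qquad
\sqrt M\le B/150,\\
NM^2w_0\le\xi^2/1000,\qquad M=O(L^4\xi^{-2}),\qquad 1\le\sigma^{-2}=O(L\rho^{-2}).
\end{gathered}
\label{eq:facts}
\end{equation}

\subsection{The averaged step}

\begin{lemma}
\label{lem:primal}
Run~\eqref{eq:step} with any integers $M\ge1$ and $m\ge4$, and suppose that
$\E_t\|h_t\|^2\le H^2$. Put $r_t=\|x_t-z_t\|$. Let $\tau\le M$ be a random time
such that $\{t\le\tau\}$ is determined before step $t$. For every fixed
$x^\star\in\X$,
\begin{equation}
\E\sum_{t\le\tau}\langle\E_th_t,x_t-x^\star\rangle
+\frac{\sqrt M}{2m}\,\E\sum_{t\le\tau}r_t^2
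\le\Bigl(1+\frac{H^2}2\Bigr)\sqrt M .
\label{eq:regret}
\end{equation}
Moreover, if $I$ is an interval of at most $2m$ steps starting at $t_0$, then
\begin{equation}
\sum_{t\in I}\|x_t-z_{t_0}\|^2\le25\sum_{t\in I}r_t^2 .
\label{eq:movement}
\end{equation}
\end{lemma}

\begin{proof}
Let $d_t=\|x_t^+-z_t\|$. Then $r_{t+1}=(1-2/m)d_t$, so
$r_{t+1}\le d_t\le2r_{t+1}$. Put
$\mathcal E_t=\|x_t-x^\star\|^2+\|z_t-x^\star\|^2$. Expanding the two convex
combinations in~\eqref{eq:step} gives
\begin{align*}
\mathcal E_{t+1}
&=\|x_t^+-x^\star\|^2+\|z_t-x^\star\|^2-\frac2m\Bigl(1-\frac1m\Bigr)d_t^2\\
&\le\mathcal E_t-\frac2{\sqrt M}\langle h_t,x_t-x^\star\rangle
+\frac{\|h_t\|^2}M-\frac{r_{t+1}^2}m .
\end{align*}
Sum over $t\le\tau$ and take expectations. Since $\mathcal E_1\le2$ and $r_1=0$,
this proves~\eqref{eq:regret}.

Next, $\|z_{t+1}-z_t\|=d_t/m\le2r_{t+1}/m$. Hence
$\|x_t-z_{t_0}\|\le r_t+(2/m)\sum_{s\in I}r_s$ for $t\in I$. By the triangle and
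Cauchy--Schwarz inequalities, the $\ell_2(I)$ norm of the right side is at most
$1+2|I|/m\le5$ times that of $r$.
\end{proof}

Consider a round that starts at $t_0$ and whose anchor phase is finished. By
convexity, $m\|a-z_{t_0}\|^2$ is at most the sum of $\|x_t-z_{t_0}\|^2$ over the
anchor phase. Also $\|x_t-a\|^2\le2\|x_t-z_{t_0}\|^2+2\|a-z_{t_0}\|^2$. Therefore
\eqref{eq:movement} gives, for the executed steps of this round,
\begin{equation}
\sum_{t\text{ in the main phase}}\|x_t-a\|^2\le50\sum_{t\text{ in the round}}r_t^2 .
\label{eq:anchor}
\end{equation}

\subsection{Slope estimates}

We use the median-of-means device of \citet{NY}. Drawing $x\sim\pi_j$ and
querying $g_j(x;\zeta)$ gives a vector with mean $\nabla\ell_j$ and second moment
at most $1$. An average of $\lceil36/\sigma^2\rceil$ such vectors is within
$\sigma/3$ of $\nabla\ell_j$ with probability at least $3/4$.

Form $\lceil8L\rceil$ independent averages. By Hoeffding's inequality, more than
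half of them are this accurate with probability at least $1-w_0$. Let
$\widehat s_j$ be an average that is within $2\sigma/3$ of more than half of the
averages, or zero if there is none. On the preceding event such an average
exists, and any such average is within $\sigma$ of $\nabla\ell_j$.

\subsection{Monitors}

\begin{lemma}
\label{lem:monitor}
At each main step, the updated weight $q_j^+$ satisfies
\begin{equation}
\E_tq_j^+\le q_j+q_jf_j(x_t)/B+w_0 .
\label{eq:q-drift}
\end{equation}
With probability at least $1-\xi^2/500$, whether or not the level is feasible,
\begin{equation}
\Bigl|\sum_{t\in I}\bigl(Z_{j,t}-f_j(x_t)\bigr)\Bigr|\le2m\rho
\label{eq:tracking}
\end{equation}
for all $j$ and all intervals $I$ of executed steps within a main phase.
If~\eqref{eq:tracking} holds for $(j,I)$ and $q_j\le1$ after the last step of
$I$, then
\begin{equation}
\sum_{t\in I}f_j(x_t)\le5m\rho .
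\label{eq:width}
\end{equation}
\end{lemma}

\begin{proof}
Convexity gives
$f_j(x_t)-f_j(a)=\int_0^1\langle s_j(a+u(x_t-a)),x_t-a\rangle\,du$. Thus
$\widetilde Z_{j,t}$ has mean $f_j(x_t)$. Its variance is at most
$\|x_t-a\|^2/\Lambda_t=B\rho/2$, so its second moment is at most
$9+B\rho/2\le B\rho$. Since $(|y|-B)_+\le y^2/(4B)$, clipping changes the mean by
at most $\rho/4$. The inequality $e^y\le1+y+\frac34y^2$ on $[-1,1]$ now gives
\begin{equation}
\E_t\exp(\pm Z_{j,t}/B)\le1+\bigl(\pm f_j(x_t)+\rho\bigr)/B .
\label{eq:mgf}
\end{equation}
Because $1+f_j(x_t)/B\ge1/2$, the right side with the plus sign is at most
$e^{2\rho/B}(1+f_j(x_t)/B)$. This proves~\eqref{eq:q-drift}.

By~\eqref{eq:mgf}, the variable
$\exp\bigl(B^{-1}\sum_{t\in I}[\pm(Z_{j,t}-f_j(x_t))-\rho]\bigr)$ has expectation
at most $1$, where unexecuted steps are omitted from the sum. Since $LB=m\rho$
and $|I|\le m$, Markov's inequality shows that~\eqref{eq:tracking} fails for a
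given $(j,I)$ with probability at most $2w_0$. There are at most $NM^2$ such
pairs, and~\eqref{eq:facts} gives the stated probability.

Finally, $q_j\ge w_0$ at the start of $I$. At its end, therefore,
$q_j\ge w_0\exp(B^{-1}\sum_{t\in I}(Z_{j,t}-2\rho))$. If $q_j\le1$ there, then
$\sum_{t\in I}Z_{j,t}\le3m\rho$, and~\eqref{eq:width} follows.
\end{proof}

\section{Analysis of the Level Test}
\label{app:test}

\begin{proof}[Proof of Lemma~\ref{lem:ledger}]
At every refresh $w_0\le\Omega_j\le P$, and $\Omega_j$ grows by a factor of at
least $1.05$ between refreshes. Since $\log P\le L$, there are $O(L)$ of them.

By the ledger update, the terms $\alpha_jT_{j,x_s}-\beta_j\ell_j$
of~\eqref{eq:lambda} sum over $s\le t$ to
\[
\int T_{j,x}\,d\nu_j(x)-3mw_0T_{j,x_1}.
\]
Every tangent satisfies $T_{j,x}(x^\star)\le f_j(x^\star)\le0$. Hence the
integral and the terms $q_jT_{j,x_s}$ are nonpositive at $x^\star$. The claim
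follows from $T_{j,x_1}(x^\star)\ge-4$.
\end{proof}

For the rest of this appendix, assume that the level is feasible, and ignore the
cap on monitor queries until the end. We stop the analysis at the end of the run
or at the first of the following events:
\begin{enumerate}
\item[(i)] after a main step, $\|q\|_1>1$ or~\eqref{eq:tracking} fails for some
$j$ and some interval ending at that step;
\item[(ii)] after a reweighting, $\|\omega\|_1>1$;
\item[(iii)] a refresh produces $\|\widehat s_j-\nabla\ell_j\|>\sigma$.
\end{enumerate}
Let $\tau$ be the number of steps performed by then. A round is
\emph{interrupted} if (i) occurs in it, and \emph{complete} if its reweighting is
reached. At each step $t\le\tau$, the absolute coefficients in~\eqref{eq:lambda}
sum to at most $3.5\|\omega\|_1+\|q\|_1\le5$, as required.

\subsection{One round}

Let $\psi(y)=\max_{|u|\le1/2}(uy-\rho u^2/2)$ be the Huber function. It equals
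$y^2/(2\rho)$ for $|y|\le\rho/2$ and $|y|/2-\rho/8$ otherwise, and
$\psi'(y)=\clip(y/\rho,1/2)$. In a complete or interrupted round, put
\[
Y_j=\frac1m\sum_{t}f_j(x_t),
\]
where the sum is over the executed main steps at which $j$ is live. In a complete
round, also put $y_j=\max\{f_j(v_b),-20\rho\}$, and let
$\omega_j^+=\omega_je^{y_j/(200\rho)}$ be the new weight.

\begin{lemma}
\label{lem:weights}
In a complete or interrupted round, $Y_j\ge-20\rho$. In a complete round,
\begin{equation}
200\rho\,(\omega_j^+-\omega_j)\le\omega_j\bigl(Y_j+\psi(Y_j)\bigr).
\label{eq:weights}
\end{equation}
Moreover, in a complete round $\omega_j^+\le1.03\,\omega_j$, and
$\omega_j^+\le0.96\,\omega_j$ if $j$ was suspended.
\end{lemma}

\begin{proof}
Just before the last live step of $j$, its monitor sum exceeds $-17m\rho$
and~\eqref{eq:tracking} holds. Thus $mY_j\ge-19m\rho-3\ge-20m\rho$.

Now let the round be complete. By~\eqref{eq:width} and convexity,
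$f_j(v_b)\le5\rho$. Hence $-20\rho\le y_j\le5\rho$. This gives
$\omega_j^+\le1.03\,\omega_j$ and
\[
200\rho\,(\omega_j^+/\omega_j-1)\le y_j+y_j^2/(200\rho).
\]

If $j$ was not suspended, then $f_j(v_b)\le Y_j$, so $y_j\le Y_j$. We have
$y^2/(200\rho)\le\psi(y)$ for $|y|\le20\rho$, and $y+\psi(y)$ is increasing. This
proves~\eqref{eq:weights} in this case.

If $j$ was suspended, then~\eqref{eq:tracking} gives $Y_j\le-15\rho$, so
$\psi(Y_j)\ge7\rho$. Applying~\eqref{eq:width} to the rest of the phase gives
$y_j\le Y_j+5\rho\le-10\rho$. Therefore $\omega_j^+\le0.96\,\omega_j$ and
\[
y_j+y_j^2/(200\rho)\le Y_j+5\rho+2\rho\le Y_j+\psi(Y_j).\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:solvent}
All ledgers remain nonnegative through step $\tau$.
\end{lemma}

\begin{proof}
Fix $j$. Let $\omega^b$ be its weight in round $b$, and put
$\Omega^b=\omega^1+\cdots+\omega^b$ and $\Omega^0=0$. We claim that at the start
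of round $b$,
\begin{equation}
|\nu_j|/m\ge3\omega^b+0.1\,\Omega^{b-1}.
\label{eq:mass}
\end{equation}
This holds for $b=1$. A live main step adds $(1+u_j)\omega^b\ge\omega^b/2$ to the
mass, and all other steps preserve the mass. In a complete round without
suspension, the left side of~\eqref{eq:mass} thus grows by at least $\omega^b/2$.
By Lemma~\ref{lem:weights}, the right side grows by at most $0.19\,\omega^b$. In
a complete round with suspension, the left side does not decrease, and the right
side changes by at most $(-0.12+0.1)\omega^b<0$. This proves~\eqref{eq:mass}.

Suppose that $j$ is refreshed in round $b_0$, so that $\nu_j=|\nu_j|\pi_j$ at that
time. Round $b$ subtracts at most $2m\omega^b\pi_j$. Until the next refresh, the
total multiple of $\pi_j$ subtracted is therefore at most
\[
2m\bigl(\omega^{b_0}+0.05\,\Omega^{b_0}\bigr)
=m\bigl(2.1\,\omega^{b_0}+0.1\,\Omega^{b_0-1}\bigr).
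\]
By~\eqref{eq:mass}, this is at most the mass present at the refresh. All other
changes to the ledger are nonnegative.
\end{proof}

The next lemma is where the model errors cancel. Write
$\lambda_t^\circ=\sum_j(\alpha_jT_{j,x_t}-\beta_j\ell_j)$ for the part of
$\lambda_t$ that does not involve $q$.

\begin{lemma}
\label{lem:round}
In a complete or interrupted round, with sums over its executed steps,
\[
\sum_t\lambda_t^\circ(x_t)\ge
m\sum_j\omega_j\bigl(Y_j+\psi(Y_j)\bigr)-\frac{\sqrt M}{4m}\sum_tr_t^2 .
\]
\end{lemma}

\begin{proof}
Let $\Delta_j=f_j-\ell_j$, which is convex and nonnegative. Component $j$
contributes $\omega_j\Delta_j(x_t)$ at each anchor step. Its total over the
anchor phase is therefore at least $m\omega_j\Delta_j(a)$.

At a live main step, write $f=f_j(x_t)$ and
$\widehat f=f_j(a)+\langle\widehat s_j,x_t-a\rangle$. Then
\[
f=\widehat f+e+\Delta_j(x_t)-\Delta_j(a),\qquad
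e=\langle\nabla\ell_j-\widehat s_j,x_t-a\rangle,\qquad
|e|\le\sigma\|x_t-a\| .
\]
Since $u_j=\psi'(\widehat f)$, the function $y\mapsto\psi(y)-u_jy$ has zero
derivative at $\widehat f$, where its value is $-\rho u_j^2/2\le0$. This function
is $1$-Lipschitz, and its derivative is $(1/\rho)$-Lipschitz. Moving first from
$\widehat f$ to $\widehat f+e$ and then to $f$ gives
\[
\psi(f)-u_jf\le\frac{e^2}{2\rho}+\Delta_j(x_t)+\Delta_j(a).
\]
The contribution of $j$ at this step is consequently
\[
\omega_j\bigl[f+u_jf+\Delta_j(x_t)\bigr]\ge
\omega_j\Bigl[f+\psi(f)-\Delta_j(a)-\frac{\sigma^2\|x_t-a\|^2}{2\rho}\Bigr].
\]

Sum over the at most $m$ live steps. The anchor phase covers the terms
$\Delta_j(a)$. Jensen's inequality and $\psi(0)=0$ show that the terms
$f+\psi(f)$ sum to at least $m(Y_j+\psi(Y_j))$. Finally, $\|\omega\|_1\le1$
and~\eqref{eq:anchor} bound the remaining terms, summed over $j$, by
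$(25\sigma^2/\rho)\sum_tr_t^2$. By~\eqref{eq:parameters},
$25\sigma^2/\rho=\sqrt M/(4m)$.
\end{proof}

\subsection{The whole run}

\begin{proof}[Proof of Proposition~\ref{prop:test}]
The first two claims do not use feasibility. The steps use at most $M$
subgradients, the slope estimates use $O(NL^2/\sigma^2)=O(NL^3/\rho^2)$, and the
monitors are capped at $O(NL/\rho^2)$. Substituting~\eqref{eq:parameters}
and~\eqref{eq:facts} gives the query bound. If the test returns a point, then each
final weight is at most $1$, so
\[
f_j(\bar v)\le\frac1P\sum_{b=1}^Pf_j(v_b)\le\frac{200\rho}{P}\log\frac1{w_0}=\xi .
\]

Now let the level be feasible. Let $W$ and $Q$ be the values of $\|\omega\|_1$
and $\|q\|_1$ when the analysis stops. Sum Lemma~\ref{lem:round} over the rounds.
Use~\eqref{eq:weights} in the complete rounds, and use
$Y_j+\psi(Y_j)\ge-20\rho$ in the interrupted round, if there is one. This gives
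\[
\sum_{t\le\tau}\lambda_t^\circ(x_t)\ge
180m\rho W-200m\rho Nw_0-\frac{\sqrt M}{4m}\sum_{t\le\tau}r_t^2 .
\]
By~\eqref{eq:q-drift},
\[
\E\sum_{t\le\tau}(\lambda_t-\lambda_t^\circ)(x_t)\ge B\,\E Q-BN(M+1)w_0 .
\]
Since $\lambda_t$ is affine,
$\langle\E_th_t,x_t-x^\star\rangle=\lambda_t(x_t)-\lambda_t(x^\star)$. Insert the
two displays into~\eqref{eq:regret} with $H=5$, and apply
Lemmas~\ref{lem:ledger} and~\ref{lem:solvent}. The terms containing $w_0$ total at
most $214NM^2w_0\le1$. Hence
\begin{equation}
B\,\E Q+180m\rho\,\E W+\frac{\sqrt M}{4m}\,\E\sum_{t\le\tau}r_t^2\le15\sqrt M .
\label{eq:master}
\end{equation}

It follows that $\mathbb P(Q>1\text{ or }W>1)\le15\sqrt M/B\le1/10$. It also
follows that $\E\sum_{t\le\tau}r_t^2\le60m$. By~\eqref{eq:anchor}, the expected
number of monitor queries through step $\tau$ is at most
\[
N\cdot\frac2{B\rho}\cdot50\cdot60m=\frac{6000NL}{\rho^2}.
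\]
The cap is thus exceeded by step $\tau$ with probability at most $1/10$. A monitor
or a slope estimate fails with probability at most $\xi^2/500+NPw_0\le1/10$.
Outside these three events, all $P$ rounds are completed without an abort.
\end{proof}

\section{Upper Bounds}
\label{app:complexity}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\xi=\varepsilon/2$ and $J=\lceil\log_2(1/\xi)\rceil$. Bisect the interval
$[F(x_1)-1,F(x_1)]$ for $J$ stages, starting with the incumbent $x_1$. At each
midpoint, run the test $\lceil\log_2(10J)\rceil$ times. If some run returns a
point, make it the incumbent and lower the upper endpoint to the midpoint.
Otherwise raise the lower endpoint.

The incumbent's value never exceeds the upper endpoint by more than $\xi$. With
probability at least $9/10$, no feasible level is rejected, and then the lower
endpoint stays at most $F^\star$. The final incumbent is then $2\xi$-optimal. The
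total number of runs is $R=J\lceil\log_2(10J)\rceil$, which is polylogarithmic in
$\kappa$ and at most $2/\xi^2$.

If $V\ge3NR$, take $P=\lfloor V/(3NR)\rfloor$. Then $V/(6NR)\le P\le1/\xi$, the
number of scans is at most $1+2PR\le V/N$, and Proposition~\ref{prop:test} gives
the subgradient bound.

If $N\le V<3NR$, use a simpler test that needs only the scan at $x_1$. Take the
parameters for $P=1$, set $\omega=0$ and $a=x_1$, run one main phase, and return
its average. No models or further scans are used. Unless a monitor fails,
\eqref{eq:width} shows that a returned point has $\max_jf_j\le5\rho\le\xi$. Over
all $R$ runs, a monitor fails with probability at most $1/250$.

At a feasible level, each $\lambda_t$ of this test satisfies
$\lambda_t(x^\star)\le0$. Thus \eqref{eq:regret} and~\eqref{eq:q-drift} give
$B\,\E Q\le15\sqrt M$, as in~\eqref{eq:master}. Since $\|x_t-a\|\le1$, the expected
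number of monitor queries is at most $2NL/\rho^2$. The test therefore returns a
point with probability at least $1/2$, and the bisection succeeds with
probability at least $2/3$. It uses $\widetilde O(N\kappa^2)$ subgradients. This
is within the claimed bound, because $N\le9R^2N^3/V^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:many}]
Set $\mu=\varepsilon/(20\log N)$, $M=\lceil900\kappa^2\rceil$, and
$m=\max\{4,\lceil M\mu^{2/3}\rceil\}$. Run~\eqref{eq:step}, grouping the steps
into consecutive blocks as follows. When a block $I$ opens at time $t_0$, scan at
$a=z_{t_0}$. At the start of step $t$, add $t$ to the open block. If now $|I|=m$ or
$\sum_{s\in I}\|x_s-a\|>M\mu$, close the block and scan at its average $\bar x_I$.

Define $y_j(t)=M^{-1}\sum_I|I|f_j(\bar x_I)$, where the sum includes the open
block. Draw $j$ with probability $p_j(t)\propto e^{y_j(t)/\mu}$, and use
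$h_t=g_j(x_t;\zeta)$.

As in \citet{ACJJS}, we draw $j$ by rejection. Replacing $f_j(\bar x_I)$ by
$f_j(a)$ in the open block gives a known vector $\widehat y$ with
$\|\widehat y-y(t)\|_\infty\le\mu$. Propose $j$ with probability proportional to
$e^{\widehat y_j/\mu}$, and compute $y_j(t)$ with one value query. Accept with
probability $e^{(y_j(t)-\widehat y_j)/\mu-1}\in[e^{-2},1]$. The sampling uses
$O(M)$ values in expectation over the whole run.

Write $\mathbf f=(f_1,\ldots,f_N)$. By convexity,
$y(t)\le y(t-1)+\mathbf f(x_t)/M$ coordinatewise. The convex function
$\Phi(y)=\mu\log\sum_je^{y_j/\mu}$ has gradient $p(t)$ at $y(t)$. Hence
$\Phi(y(t))-\Phi(y(t-1))\le\langle p(t),\mathbf f(x_t)\rangle/M$. The overall
average $\bar x$ therefore satisfies
\[
F(\bar x)\le\Phi(y(M))\le\mu\log N+\frac1M\sum_t\langle p(t),\mathbf f(x_t)\rangle .
\]
Lemma~\ref{lem:primal}, with $H=1$ and $x^\star$ a minimizer of $F$, gives
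\[
\E[F(\bar x)-F^\star]+\frac1{2m\sqrt M}\,\E\sum_tr_t^2
\le\mu\log N+\frac3{2\sqrt M}\le\frac\varepsilon{10}.
\]
In particular, $\E\sum_tr_t^2=O(m)$.

If $M\mu^{2/3}<4$, there are at most $M=O(\mu^{-2/3})$ blocks. Otherwise,
\eqref{eq:movement} and Cauchy--Schwarz bound their number by
\[
1+\frac Mm+\frac5{\mu\sqrt M}\Bigl(\sum_tr_t^2\Bigr)^{1/2},
\]
whose expectation is $O(\mu^{-2/3})$. The expected number of values is thus
$O(N\mu^{-2/3}+M)$. Abort at ten times this bound. Two applications of Markov's
inequality give success probability at least $4/5$.
\end{proof}

\section{Lower Bounds}
\label{app:lower}

For $\gamma$-Lipschitz components with $\gamma\le1$, the \emph{erasure oracle}
returns $s_j(x)/\gamma^2$ with probability $\gamma^2$, and zero otherwise. It is
unbiased and has second moment at most $1$. The algorithms below may query any
point of $\mathbb R^d$.

\begin{lemma}
\label{lem:chain}
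If $(V,S)$ is achievable, then for every integer $1\le K\le\kappa^{2/3}/4$,
\[
V+640K^3\varepsilon^2S>KN/16 .
\]
\end{lemma}

\begin{proof}
Put $a=(2K)^{-1/2}$ and $\gamma=8K^{3/2}\varepsilon\le1$. For a large integer $n$,
let
\[
\X=\Bigl\{x\in\mathbb R_+^{K\times n}:\sum_{l}x_{k,l}\le a\text{ for every }k\Bigr\},
\]
which has diameter $1$. Draw $l_1,\ldots,l_K\in\{1,\ldots,n\}$ and
$i_1,\ldots,i_K\in\{1,\ldots,N\}$ independently and uniformly. Put $X_0=1$ and
$X_k(x)=x_{k,l_k}/a$. Define the links and the components by
\[
\varphi_k(x)=\varepsilon\bigl[4K(X_{k-1}(x)-X_k(x))-1\bigr],\qquad
f_j(x)=\max\Bigl\{\gamma\dist(x,\X),\ \max_{k:\,i_k=j}\varphi_k(x)\Bigr\}.
\]
These functions are convex and $\gamma$-Lipschitz. To select $s_j(x)$, break ties
first in favor of the distance term, with subgradient zero on $\X$, and then in
favor of the earliest link. Use the erasure oracle.

Setting every $X_k=1$ shows that $F^\star=0$. An $\varepsilon$-optimal point has
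$X_{k-1}-X_k\le1/(2K)$ for all $k$, and hence $X_K\ge1/2$.

Call value queries and unerased subgradient queries \emph{informative}. Consider a
simulated oracle with a counter $k$, initially zero. On an informative query
$(x,j)$, it increments $k$ if $k<K$ and $j=i_{k+1}$. It then answers using only
the first $k$ links. In this simulation, the indices $l_{k+1},\ldots,l_K$ are
always uniform conditional on the past.

Let $\mathcal A$ be the event that some query point or the output $x$ has
$X_h(\Pi_\X x)>1/(4K)$ for an $h$ larger than the counter at the time $x$ is
chosen. Each row of $\Pi_\X x$ has at most $4K$ entries above $a/(4K)$. Thus
$\mathbb P(\mathcal A)\le4K^2(V+S+1)/n$, which is at most $1/10$ for large $n$.

Suppose that $\mathcal A$ does not occur, and consider a query made with counter
$k$. Every link $h\ge k+2$ has $\varphi_h(\Pi_\X x)\le0$, so
$\varphi_h(x)\le\gamma\dist(x,\X)$. On an informative query, link $k+1$ is
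included whenever it belongs to the queried component. The simulated and true
runs therefore agree. Moreover, the output can be accurate only if the counter
has reached $K$.

When the counter first equals $k<K$, the index $i_{k+1}$ is uniform given the
past, and replies do not depend on it until it is hit. The probability of hitting
it within the next $N/8$ informative queries is thus at most $1/8$. Call such a
link quick. The expected number of quick links is at most $K/8$. Reaching $K$
within $KN/16$ informative queries requires at least $K/2$ quick links, which has
probability at most $1/4$.

Finally, with probability at least $9/10$ there are at most $V+10\gamma^2S$
informative queries. If this quantity were at most $KN/16$, the success
probability would be at most $1/10+1/4+1/10<2/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Theorem~3 of \citet{GPB}, with $k=1$, states that for even $N\ge4$ and
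$\varepsilon\le GD/4$, success probability $2/3$ requires at least $N/6$ values,
however many subgradients are used. For odd $N$, duplicate one component. In both
cases $V\ge(N-1)/6\ge N/8$.

For the second claim, let $\X$ be the ball of radius $1/2$ centered at the origin
of $\mathbb R^d$. Draw $u$ uniformly from the unit sphere, take
$f_j(x)=-4\varepsilon\langle u,x\rangle$ for all $j$, and use the erasure oracle
with $\gamma=4\varepsilon$. An accurate output must satisfy
$\langle u,\widehat x\rangle\ge1/4$.

If $S\le\kappa^2/160$, all subgradients are erased with probability at least
$9/10$. In that case the algorithm makes at most $V$ adaptive linear measurements
of $u$. Count its output as one more, and orthonormalize the measured directions.
By rotational invariance, the measurements have the law of at most $V+1$ fixed
coordinates of $u$. An accurate output forces their squared norm to be at least
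$1/4$, which has probability at most $4(V+1)/d$. For large $d$, the success
probability is below $2/3$. Hence $S>\kappa^2/160$.

For the last claim, take $K=\lceil32V/N\rceil$. Since $V\ge N/8$, we have
$K\le40V/N\le\kappa^{2/3}/4$. Also $V\le KN/32$, so Lemma~\ref{lem:chain} gives
\[
S>\frac{N\kappa^2}{20480K^2}\ge\frac{N^3\kappa^2}{20480\cdot1600\,V^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:frontier}]
All lower bounds follow from Theorem~\ref{thm:lower}, and the upper bound in the
middle range is Theorem~\ref{thm:upper}.

If $N\le\kappa^{4/3}$, Theorem~\ref{thm:upper} with $V=N^{3/2}\le N\kappa^{2/3}$
uses $\widetilde O(\kappa^2)$ subgradients. If $N>\kappa^{4/3}$, then
$\kappa^2<N\kappa^{2/3}$, so Proposition~\ref{prop:many} uses
$O(N(\kappa\log N)^{2/3})$ values. These two cases give the third range and the
value bound $\widetilde O(N\min\{\sqrt N,\kappa^{2/3}\})$.

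For the bound $O(N^{3/2})$, use Theorem~\ref{thm:upper} when $N\le\kappa^2$ and
Proposition~\ref{prop:many} when $N>\kappa^2$.
\end{proof}

\end{document}
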